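\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{hyp}[thm]{Hypothesis}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\def\bE{\mathbb{E}}
\def\R{\mathbb{R}}
\def\bJ{\mathbb{J}}
\def\bx{\mathbf{x}}
\def\dd{\,\mathrm{d}}
\def\la{\langle}
\def\ra{\rangle}

\title{Feedback optimal control for stochastic Volterra equations\\ with H\"older or Borel data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Hamilton--Jacobi--Bellman equation of a controlled stochastic Volterra equation in a Hilbert space. The kernel is completely monotone with singularity index $\alpha>1/2$, the noise is additive and may be degenerate, a bounded control term acts through the noise, and the costs grow polynomially. In three situations we prove existence and uniqueness of a mild solution that is differentiable along the noise at every point before the final time. If the drift is Lipschitz, it suffices that the Hamiltonian and the final cost be H\"older continuous in the state, with exponent greater than $1/(2\alpha+1)$. For fractional kernels this threshold is sharp. If the nonlinear drift is bounded and acts through the noise, any positive exponent suffices. If, in addition, the space is finite dimensional or the noise operator commutes with the spatial semigroup, Borel measurability suffices. When the Hamiltonian has a Borel minimizer, the gradient of the solution gives an optimal feedback.
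\end{abstract}

\section{Introduction}
This paper deals with the optimal control of the stochastic Volterra equation
\begin{equation}\label{volterra}
\begin{cases}
\dfrac{\mathrm d}{\mathrm dt}\displaystyle\int_{-\infty}^t a(t-s)u(s)\dd s=Au(t)+f(t,u(t))+g\,[\,r(t,u(t),\gamma(t))+\dot W(t)\,],& t\in[0,T],\\
u(t)=u_0(t),& t\le 0,
\end{cases}
\end{equation}
in a separable Hilbert space $H$. The kernel $a$ is completely monotone, and its singularity at $0$ has index $\alpha>1/2$. The model case is the fractional kernel $a(t)=t^{-\alpha}/\Gamma(1-\alpha)$. The operator $A$ generates an analytic semigroup, $f$ is Lipschitz, $W$ is a cylindrical Wiener process in a Hilbert space $\Xi$, the operator $g$ is Hilbert--Schmidt, and $r$ is bounded. The control $\gamma$ takes values in a set $\mathcal U$ and should minimize
\begin{equation}\label{cost}
\bJ=\bE\int_0^T l(t,u(t),\gamma(t))\dd t+\bE\,\phi(u(T)).
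\end{equation}

The construction of Bonaccorsi and Desch \cite{BD} represents $u$ as $J\bx$, where $\bx$ solves an equation without memory in a larger space $E$:
\begin{equation}\label{state}
\mathrm d\bx=B\bx\dd t+Df(t,J\bx)\dd t+G\,[\,r(t,J\bx,\gamma)\dd t+\mathrm dW\,],\qquad G=Dg.
\end{equation}
Here $B$ generates an analytic semigroup and $D$ takes values in an extrapolation space of $E$. If $\mathcal L_t$ denotes the generator of the uncontrolled process, the Hamilton--Jacobi--Bellman equation is
\begin{equation}\label{HJB}\tag{HJB}
\partial_tv+\mathcal L_tv+\psi(t,Jx,\nabla^Gv)=0,\qquad v(T,x)=\phi(Jx),
\end{equation}
where $\nabla^Gv$ is the gradient along $G$ and
\begin{equation}\label{ham}
\psi(t,u,z)=\inf_{\gamma\in\mathcal U}\{l(t,u,\gamma)+\la z,r(t,u,\gamma)\ra\}.
\end{equation}

Confortola and Mastrogiacomo \cite[Theorem 8.3]{CM} proved that \eqref{HJB} has a unique mild solution, and derived an optimal feedback from it. They differentiate the associated backward stochastic differential equation (BSDE), as in \cite{FT02}, and so they need $f$, $\phi$ and $\psi$ to be continuously G\^ateaux differentiable. This excludes bang-bang problems and discontinuous drifts. It also excludes criteria such as the time spent outside a set or the probability of missing a target.

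Our purpose is to find out how much regularity in $u$ is really needed. We assume that $\psi$ is Lipschitz in $z$ and that the data grow polynomially. Theorem \ref{main} gives a unique mild solution, with a gradient $\nabla^Gv$ at every point of $[0,T)\times E$, in each of the following cases.
\begin{enumerate}
\item[(I)] The functions $\psi$ and $\phi$ are H\"older continuous in $u$ with exponent $\beta>1/(2\alpha+1)$. The coefficients $A$, $f$ and $g$ are not restricted further.
\item[(II)] $f=0$, and $\psi$ and $\phi$ are H\"older continuous in $u$ with any exponent $\beta>0$.
\item[(III)] $f=0$, the functions $\psi$ and $\phi$ are \emph{only Borel measurable}, and the noise satisfies Hypothesis \ref{hN}. That hypothesis holds for all $A$ and $g$ when $\dim H<\infty$. In infinite dimensions it holds whenever $g$ commutes with $e^{tA}$, however degenerate $g$ is.
\end{enumerate}
Case (I) contains the setting of \cite{CM}. In cases (II) and (III) the equation remains nonlinear through $r$. For example, if $H=\R^d$ and $g$ is onto, case (III) allows every bounded Borel drift.

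Proposition \ref{sharp} shows that, for fractional kernels, the conclusion in (I) fails at $\beta=1/(2\alpha+1)$, and that Hypothesis \ref{hN} cannot be dropped in (III). Unlike \cite{CM}, we obtain derivatives only along the noise. These are the derivatives that enter the Hamiltonian and the feedback law. Others need not exist, as the case $g=0$ shows.

Further applications of BSDEs to lifted Volterra equations appear in \cite{BCM,Ma}. For nonsmooth costs, the closest work is that of Bolli and de Feo \cite{BdF}. They prove a smoothing property for functions of $Jx$, and solve the HJB equation when the dynamics are linear and the running cost depends only on the control. Their solution is a function of the single vector $Je^{(T-t)B}x$. That reduction is lost when $l$ or $r$ depends on the state, since the Hamiltonian term then depends on the whole memory. Hypothesis \ref{hN} is related to their covariance condition. Their abstract theory also allows controls that do not act through the noise, which we do not consider.

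Fontana \cite{Fo} treats measurable data in finite dimensions. He expresses the optimal control through the process $Z$ of a BSDE, without an HJB equation or a gradient. For Lipschitz data in Hilbert spaces, Fuhrman and Tessitore \cite{FT05} use a generalized gradient, defined through joint quadratic variations rather than pointwise. Pointwise gradients are obtained in \cite{Mas,GM} from smoothing assumptions on the transition semigroup, and in \cite{Zh} for certain degenerate finite dimensional diffusions.

We do not differentiate the BSDE. A perturbation of the noise on a short interval has little effect on the later state if its first moments vanish. This turns H\"older continuity of $v$ into differentiability along $G$. It also gives time regularity of $Z$, with very weak dependence on the H\"older constant. That weak dependence lets us compare a problem with Borel data to a smoothed one, and so prove the H\"older estimate needed in case (III). The idea of changing the noise on a short interval to study a BSDE appears in \cite{GGG,GY}. The idea of freezing the coefficients over the last instants to exploit conditional Gaussianity comes from \cite{FP,DR}.

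Section \ref{s2} fixes the assumptions and Section \ref{s3} recalls the state space. Section \ref{s4} contains the regularity result for functions of the forward process, and Section \ref{s5} contains the H\"older estimates for the BSDE. We solve \eqref{HJB} in Section \ref{s6} and construct the feedback in Section \ref{s7}.

\section{Notations and main assumptions}\label{s2}
Hilbert spaces are real and separable. We write $|\cdot|_2$ for the norm of $L^2(\Omega)$ and $\|\cdot\|_I$ for the norm of $L^2(\Omega\times I)$, where $I$ is a time interval. The symbol $\bE_s$ denotes conditional expectation given the noise up to time $s$, and a hat denotes the Laplace transform. The constants $C$ and $m$ may change from line to line.

The next two hypotheses are in force throughout.

\begin{hyp}\label{h1}\leavevmode
\begin{enumerate}
\item The kernel $a$ is completely monotone and locally integrable, $a(0+)=\infty$, and
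\[
\alpha:=\sup\Big\{\rho:\int_1^\infty \frac{z^{\rho-2}}{\hat a(z)}\dd z<\infty\Big\}>\frac12.
\]
\item The operator $A$ generates an analytic semigroup on $H$.
\item The map $f:[0,T]\times H\to H$ is Borel, and Lipschitz in $u$ uniformly in $t$. The function $f(\cdot,0)$ is bounded.
\item The operator $g:\Xi\to H$ is Hilbert--Schmidt.
\end{enumerate}
\end{hyp}

\begin{hyp}\label{h2}
The functions $\psi:[0,T]\times H\times\Xi\to\R$ and $\phi:H\to\R$ are Borel, and
\[
|\psi(t,u,0)|+|\phi(u)|\le C(1+|u|)^m,\qquad |\psi(t,u,z)-\psi(t,u,z')|\le L|z-z'|.
\]
\end{hyp}

The special form \eqref{ham} is not used before Section \ref{s7}.

\begin{defn}\label{holderdata}
Let $\beta\in(0,1]$. The data are \emph{$\beta$-H\"older} if
\[
|\psi(t,u,z)-\psi(t,u',z)|+|\phi(u)-\phi(u')|\le C(1+|u|+|u'|)^m(1+|z|)\,|u-u'|^\beta .
\]
\end{defn}
Because of the polynomial weight, this property persists when $\beta$ is decreased.

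\section{The analytical setting}\label{s3}
We use the following result of \cite{BD}, in the form quoted in \cite[Theorem 3.4]{CM}.

\begin{thm}\label{BD}
Let $\eta>(1-\alpha)/2$, $\theta<(1+\alpha)/2$ and $\theta-\eta>1/2$. There are a Hilbert space $X$, a generator $B$ of an analytic semigroup on $X$ with interpolation spaces $X_\rho$, and bounded operators $P:H\to X_\theta$ and $J:X_\eta\to H$ with the following property. The solution of $\frac{\mathrm d}{\mathrm dt}\int_{-\infty}^ta(t-s)u(s)\dd s=Au(t)+q(t)$ is $u=J\bx$, where $\bx'=B\bx+(I-B)Pq$ and $\bx(0)$ is determined linearly by the history $u_0$.
\end{thm}

Since the inequalities are strict, we may take for $X_\rho$ the domains of the fractional powers of $I-B$, extended to $\rho<0$ by extrapolation. Here $I$ is replaced by a larger multiple of the identity if the growth bound requires it. Set
\[
E=X_\eta,\qquad E_{-\lambda}=X_{\eta-\lambda},\qquad \kappa=1+\eta-\theta,\qquad D=(I-B)P,\qquad G=Dg,
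\]
and denote the norms of $E$ and $E_{-\lambda}$ by $\|\cdot\|$ and $\|\cdot\|_{-\lambda}$. Then $D:H\to E_{-\kappa}$ is bounded. A suitable choice of $\eta$ and $\theta$ gives $\kappa$ any prescribed value in $(1-\alpha,1/2)$. For $s>0$ in a bounded interval,
\begin{equation}\label{semi}
\|B^Ne^{sB}x\|\le C_Ns^{-N-\lambda}\|x\|_{-\lambda},\qquad
\|(e^{sB}-I)x\|_{-\lambda}\le Cs^{\lambda-\kappa}\|x\|_{-\kappa}\qquad(\kappa\le\lambda\le1).
\end{equation}
We write $K(x)$ for any quantity of the form $C(1+\|x\|)^m$, and put $K(x,y)=K(x)+K(y)$.

The family $S(s)=Je^{sB}D$ is the resolvent of the Volterra equation: with zero history, the solution in Theorem \ref{BD} is $S*q$. It is analytic for $s>0$ and grows at most exponentially. Moreover $\|S(s)\|\le Cs^{-\kappa}$ near $0$, and
\begin{equation}\label{laplace}
\hat S(z)=J(z-B)^{-1}D=(z\hat a(z)-A)^{-1}\qquad\text{for large }z.
\end{equation}
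The noise accumulated in $u$ over a time $\sigma$ has covariance
\[
Q_\sigma=\int_0^\sigma S(s)gg^*S(s)^*\dd s .
\]
Its Cameron--Martin norm is $|Q_\sigma^{-1/2}u|=\sup\{\la u,\ell\ra:\la Q_\sigma\ell,\ell\ra\le1\}\in[0,\infty]$. This is also the least $L^2$ norm of a function $q$ with $u=\int_0^\sigma S(\sigma-s)gq(s)\dd s$; see \cite[Appendix B]{DPZ}.

The following condition is used only for Borel data.

\begin{hyp}\label{hN}
There is $m_0\ge0$ such that, for every integer $N\ge0$,
\[
|Q_\sigma^{-1/2}S^{(N)}(s)g\xi|\le C_N\,\sigma^{-m_0}s^{-N-m_0}|\xi|,\qquad \sigma\in(0,T],\ s\in(0,3T],\ \xi\in\Xi .
\]
\end{hyp}

\begin{prop}\label{verifyN}
Hypothesis \ref{hN} holds in each of the following cases.
\begin{enumerate}
\item $d=\dim H<\infty$. If in addition the ranges of $g,Ag,\dots,A^{d-1}g$ span $H$ (the Kalman condition), then $\|Q_\sigma^{-1/2}\|\le C\sigma^{-m_0}$.
\item $e^{tA}g=ge^{t\tilde A}$ for some generator $\tilde A$ of an analytic semigroup on $\Xi$. This includes the case where $\Xi=H$ and $g$ commutes with $e^{tA}$.
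\end{enumerate}
\end{prop}

\begin{proof}
\emph{Point 1.} Let $H_0$ be the span of all the vectors $S(s)g\xi$. It contains the vectors $S^{(N)}(s)g\xi$, and by analyticity it is the range of every $Q_\sigma$. In view of \eqref{semi}, it suffices to bound $Q_\sigma$ from below on $H_0$ by a power of $\sigma$, for small $\sigma$.

Take a unit vector $\ell\in H_0$ and put $F(s)=g^*S(s)^*\ell$. Then $\la Q_\sigma\ell,\ell\ra=\|F\|^2_{L^2(0,\sigma)}$. With $\omega(z)=z\hat a(z)$, formula \eqref{laplace} gives
\[
\hat F(z)=\frac{\pi_\ell(\omega(z))}{\det(\omega(z)-A)},
\]
where $\pi_\ell$ is a $\Xi$-valued polynomial of degree less than $d$. The linear map $\ell\mapsto\pi_\ell$ is injective on $H_0$. Hence the largest coefficient of $\pi_\ell$ has norm bounded below, uniformly in $\ell$.

By Bernstein's theorem, $\omega(z)=\int z(z+\rho)^{-1}\nu(\mathrm d\rho)$ for a positive measure $\nu$ that charges $(0,\infty)$. Thus $0\le\omega(z)\le Cz$ and $\omega'(z)\ge cz^{-2}$ for $z\ge1$. The image of $[z_0,2z_0]$ is therefore an interval of length at least $c/z_0$ contained in $[0,Cz_0]$. For large $z_0$, Lagrange interpolation at $d$ equally spaced points of this interval gives some $z\in[z_0,2z_0]$ with $|\pi_\ell(\omega(z))|\ge cz_0^{-2d}$. Consequently
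\[
cz_0^{-3d}\le|\hat F(z)|\le\sigma^{1/2}\|F\|_{L^2(0,\sigma)}+Ce^{-z_0\sigma/2}.
\]
The choice $z_0=\sigma^{-2}$ yields $\|F\|_{L^2(0,\sigma)}\ge c\sigma^{6d}$.

Finally, a vector $\ell$ is orthogonal to $H_0$ exactly when $g^*(\omega-A^*)^{-1}\ell$ vanishes identically in $\omega$. So the Kalman condition means that $H_0=H$.

\emph{Point 2.} Let $\tilde S$ be the resolvent associated with $a$ and $\tilde A$. By \eqref{laplace}, $Sg=g\tilde S$. Given $\xi\in D(\tilde A)$, the path $s\mapsto(s/\sigma)\xi$ solves the Volterra equation for $\tilde A$ with zero history and forcing
\[
q(s)=\sigma^{-1}\Big(\int_0^sa(\rho)\dd\rho\Big)\xi-\frac s\sigma\tilde A\xi .
\]
Hence $g\xi=\int_0^\sigma S(\sigma-s)gq(s)\dd s$, and
\begin{equation}\label{reach}
|Q_\sigma^{-1/2}g\xi|\le C\sigma^{-1/2}(|\xi|+|\tilde A\xi|).
\end{equation}

By the first equality in \eqref{laplace}, the Laplace transform $F$ of $\tilde S$ is analytic and bounded on a sector $|\arg(z-z_1)|\le\pi/2+\varepsilon$ with $z_1>0$. On this sector $\hat a$ is bounded and $\tilde AF(z)=z\hat a(z)F(z)-I$. Laplace inversion along the boundary of the sector gives
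\[
\|\tilde S^{(N)}(s)\|+\|\tilde A\tilde S^{(N)}(s)\|\le C_Ns^{-N-2}.
\]
It remains to apply \eqref{reach} to $\tilde S^{(N)}(s)\xi$.
\end{proof}

\section{The forward SDE}\label{s4}
For $t\in[0,T]$ and $x\in E$, let $\bx=\bx(\cdot\,;t,x)$ solve
\begin{equation}\label{forward}
\bx(s)=e^{(s-t)B}x+\int_t^se^{(s-\rho)B}Df(\rho,J\bx(\rho))\dd\rho+\int_t^se^{(s-\rho)B}G\dd W(\rho).
\end{equation}
This is a continuous Markov process in $E$. For every $q\ge1$ it satisfies $\bE\sup_s\|\bx(s)\|^q\le K(x)$, and it depends continuously on $(t,x)$ in $L^q(\Omega;C([0,T];E))$ when extended by $x$ before time $t$ \cite[Sections 4 and 6]{CM}. We denote its transition operators by $P_{t,s}$.

Since the noise is additive, \eqref{forward} is solved path by path once the stochastic convolution is given. We also use the singular Gronwall lemma \cite[Lemma 7.1.1]{He}. It says that, for $\lambda\in[0,1)$, a bounded function $y\ge0$ with $y(s)\le cs^{-\lambda}+C\int_0^s(s-\rho)^{-\kappa}y(\rho)\dd\rho$ satisfies $y(s)\le C'cs^{-\lambda}$.

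The vector $G\xi$ need not belong to $E$. However, $\|e^{|\xi|^2B}G\xi\|\le C|\xi|^{1-2\kappa}$ tends to $0$ with $\xi$. This suggests the following definition.

\begin{defn}\label{grad}
A function $w(t,\cdot):E\to\R$ has \emph{gradient along the noise} $\nabla^Gw(t,x)\in\Xi$ at $x$ if
\[
w(t,x+e^{|\xi|^2B}G\xi)=w(t,x)+\la\nabla^Gw(t,x),\xi\ra+o(|\xi|)\qquad\text{as }\xi\to0\text{ in }\Xi\setminus\{0\}.
\]
\end{defn}

With Borel data and degenerate noise, the value function can be discontinuous in directions that the noise does not reach. We therefore measure increments by seminorms that may be infinite.

\begin{defn}\label{gauge}
A \emph{gauge} is a lower semicontinuous seminorm $[\,\cdot\,]:E\to[0,\infty]$ such that, for some $m_0\ge0$ and every $N\ge0$,
\[
[B^Ne^{sB}G\xi]\le C_Ns^{-N-m_0}|\xi|,\qquad s\in(0,2T],\ \xi\in\Xi.
\]
A pair $([\,\cdot\,],b)$ with $b\in(0,1]$ is \emph{admissible} if one of the following holds:
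\begin{enumerate}
\item[(a)] $[\,\cdot\,]=\|\cdot\|_{-\lambda}$, with $\lambda\in(\kappa,1)$ and $b(1+2\lambda-2\kappa)>1$;
\item[(b)] $f=0$ and $[\,\cdot\,]$ is a gauge.
\end{enumerate}
\end{defn}

By \eqref{semi}, the norms $\|\cdot\|$ and $\|\cdot\|_{-\lambda}$ are gauges. Every gauge is a supremum of continuous linear functionals, so it satisfies the triangle inequality for Bochner integrals.

In the rest of this section we consider a Borel function $w:[0,T_1]\times E\to\R$, where $T_1\le T$, with the following properties.

\begin{hyp}\label{hw}\leavevmode
\begin{enumerate}
\item For some admissible pair and some $\Lambda\ge1$,
\begin{equation}\label{holder}
|w(s,x)|\le K(x),\qquad |w(s,x)-w(s,y)|\le\Lambda K(x,y)\,[x-y]^b,\qquad s\le T_1 .
\end{equation}
\item For every $(t,x)$, the process $Y(s)=w(s,\bx(s;t,x))$ has the form
\[
Y(s)=w(t,x)-\int_t^sh(\rho)\dd\rho+\int_t^s\la Z(\rho),\mathrm dW(\rho)\ra ,
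\]
where $h$ and $Z$ are progressive, $|h(s)|\le K(\bx(s))+L|Z(s)|$, and $\|Z\|_{[t,T_1]}\le K(x)$.
\end{enumerate}
\end{hyp}

We fix three parameters. In case (a) we take
\[
\epsilon=0,\qquad N=1,\qquad \delta=b(\tfrac12+\lambda-\kappa)-\tfrac12>0 .
\]
In case (b) we take \emph{arbitrary} $\epsilon\in(0,1/8]$ and $\delta\ge1$, and then an integer $N$ with $b(\epsilon N-m_0)\ge\frac12+\delta$. The letters $\tau$ and $\tau_0$ always denote numbers of the form $2^{-j}$, $j\ge0$, and we put
\[
\tau'=2\tau^{1-\epsilon}.
\]

\begin{prop}\label{key}
Assume Hypothesis \ref{hw}, and let $t<T_1$ and $x\in E$. The following statements hold, with $K$ independent of $\Lambda$ and $T_1$.
\begin{enumerate}
\item The gradient $\nabla^Gw(t,x)$ exists, and $Z(s)=\nabla^Gw(s,\bx(s))$ almost surely for almost every $s$. If $2\tau_0'\le T_1-t$, then
\begin{equation}\label{gradbound}
|\nabla^Gw(t,x)|\le K(x)\big(\tau_0^{-1/2}+\Lambda\tau_0^{\delta/2}\big).
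\end{equation}
\item If $0<\sigma\le\tau$ and $\sigma\le T_1-t$, then
\begin{equation}\label{timereg}
\int_t^{T_1-\sigma}|Z(s+\sigma)-Z(s)|_2\dd s\le K(x)\big(\tau^{3/8}+\Lambda\tau^\delta+(\sigma/\tau)^{1/2}\big).
\end{equation}
\item If $[\,\cdot\,]\le C\|\cdot\|$, then $w$ and $\nabla^Gw$ are continuous on $[0,T_1)\times E$.
\end{enumerate}
\end{prop}

The proof rests on a comparison of two inputs that have the same first $N$ moments.

\begin{lem}\label{moments}
Let $t+\tau'\le T_1$, $c\in\{0,1\}$ and $0<\sigma\le\tau$. Let $k$ be a real function that vanishes outside $[0,\tau]$, with $|k|\le C/\tau$ and
\[
\int k(s)\pi(s)\dd s=c\,\pi(-\sigma)\qquad\text{for every polynomial $\pi$ of degree less than $N$.}
\]
Put $x_1=\bx(t+\tau';t,x+c\,e^{\sigma B}G\xi)$. Let $x_2$ be the value at time $t+\tau'$ of the solution of \eqref{forward} with $\mathrm dW(s)$ replaced by $\mathrm dW(s)+k(s-t)\xi\dd s$. Then, pathwise and for all $\xi\in\Xi$,
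\[
|w(t+\tau',x_1)-w(t+\tau',x_2)|\le C\Lambda\,(1+\|x_1\|+\tau^{-1/2}|\xi|)^m\,\tau^{1/2+\delta}.
\]
\end{lem}

\begin{proof}
Let $\mu$ be the point mass $c$ at $-\sigma$ minus the measure $k(s)\dd s$. It is supported in $[-\tau,\tau]$, has total variation at most $C$, and annihilates polynomials of degree less than $N$. We have $x_1-x_2=y+y_f$, where
\[
y=\int e^{(\tau'-s)B}G\xi\,\mu(\mathrm ds)
\]
and $y_f$ is the difference of the two integrals containing $f$. Since $\tau'-s\ge\tau'/2\ge\tau$ on the support of $\mu$, we have $\|y\|\le C\tau^{-\kappa}|\xi|$.

In case (b), $y_f=0$. Taylor's formula at $s=0$, with integral remainder, gives
\[
[y]\le C|\xi|\,\tau^N(\tau')^{-N-m_0}\le C|\xi|\,\tau^{\epsilon N-m_0}.
\]
The claim follows from \eqref{holder} and the choice of $N$.

In case (a), $\tau'=2\tau$ and $\mu$ has total mass zero. Hence \eqref{semi} gives $\|y\|_{-\lambda}\le C|\xi|\tau^{\lambda-\kappa}$. Let $n(s)$ be the distance in $H$ between the images under $J$ of the two solutions at time $t+s$. For $s\le2\tau$,
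\[
n(s)\le C|\xi|s^{-\kappa}+C\int_0^s(s-\rho)^{-\kappa}n(\rho)\dd\rho ,
\]
so $n(s)\le C|\xi|s^{-\kappa}$. It follows that $\|y_f\|\le C|\xi|\tau^{1-2\kappa}$ and $\|y_f\|_{-\lambda}\le C|\xi|\tau^{1-\kappa}$. Therefore
\[
\|x_1-x_2\|_{-\lambda}^b\le C(\tau^{-1/2}|\xi|)^b\,\tau^{b(1/2+\lambda-\kappa)},
\]
and \eqref{holder} again gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Let $\mathsf k$ be the reproducing kernel of the polynomials of degree less than $N$ in $L^2(0,1)$. For $0\le\sigma\le\tau$, set
\[
k_{\tau,\sigma}(s)=\tau^{-1}\mathsf k(s/\tau,-\sigma/\tau)\mathbf 1_{[0,\tau]}(s),\qquad k_\tau=k_{\tau,0}.
\]
Then $\int k_{\tau,\sigma}\pi=\pi(-\sigma)$ for all such polynomials $\pi$. Moreover $|k_{\tau,\sigma}|\le C/\tau$ and $|k_{\tau,\sigma}-k_\tau|\le C\sigma/\tau^2$.

Write $W(k\xi)=\int k(s-t)\la\xi,\mathrm dW(s)\ra$. Define $\zeta_\tau(t,x)\in\Xi$ and $d_\tau(t,x)\ge0$ by
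\[
\la\zeta_\tau(t,x),\xi\ra=\bE[Y(t+\tau)W(k_\tau\xi)],\qquad
d_\tau(t,x)=\sum_{\rho\in\{0,\tau/2,\tau\}}|\bE_{t+\rho}Y(t+\tau')-Y(t+\rho)|_2 .
\]
Both functions are Borel, and $|\zeta_\tau(t,x)|\le K(x)\tau^{-1/2}$. By the Markov property,
\begin{equation}\label{defect}
|d_\tau(s,\bx(s))|_2\le3\,\Big|\int_s^{s+\tau'}|h(\rho)|\dd\rho\Big|_2,\qquad t\le s\le T_1-\tau' .
\end{equation}
Note also that $\|h\|_{[t,T_1]}\le K(x)$.

\emph{First step: consecutive scales.} We claim that, if $t+\tau'\le T_1$,
\begin{equation}\label{scales}
|\zeta_\tau(t,x)-\zeta_{\tau/2}(t,x)|\le C\tau^{-1/2}d_\tau(t,x)+\Lambda K(x)\tau^\delta .
\end{equation}
Put $k=k_\tau-k_{\tau/2}$. This function annihilates polynomials of degree less than $N$. By scaling, $\|k\|_{L^2}$ is a fixed positive multiple of $\tau^{-1/2}$. For a unit vector $e\in\Xi$, the number $\la\zeta_\tau-\zeta_{\tau/2},e\ra$ differs from $\bE[Y(t+\tau')W(ke)]$ by at most $C\tau^{-1/2}d_\tau$.

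Apply Lemma \ref{moments} with $c=0$ and the random vector $\xi=-2\|k\|_{L^2}^{-2}W(ke)\,e$. The resulting change of noise is the orthogonal reflection in the direction $ke$. It preserves the law of $W$ and reverses the sign of $W(ke)$. Hence
\[
\bE[Y(t+\tau')W(ke)]=\tfrac12\bE\big[\big(w(t+\tau',x_1)-w(t+\tau',x_2)\big)W(ke)\big].
\]
The moments of $\tau^{-1/2}|\xi|$ do not depend on $\tau$, so the lemma proves \eqref{scales}.

\emph{Second step: convergence in mean square.} Extend $Z$ by zero after $T_1$ and put
\[
Z_\tau(s)=\int k_\tau(\rho-s)\,\bE_sZ(\rho)\dd\rho .
\]
The $k_\tau$ form an approximate identity and $Z$ is adapted. Thus $Z_\tau\to Z$ in $L^2(\Omega\times[t,T_1])$.

Let $I=[t,T_1-\tau']$. The Markov property, It\^o's isometry and Bessel's inequality give
\[
|\zeta_\tau(s,\bx(s))-Z_\tau(s)|_2\le C\tau^{-1/2}\Big|\int_s^{s+\tau}h(\rho)\dd\rho\Big|_2 .
\]
Hence $\|\zeta_\tau(\cdot,\bx)-Z_\tau\|_I\le K(x)\tau^{1/2}$. Likewise, \eqref{defect} gives $\|d_\tau(\cdot,\bx)\|_I\le K(x)\tau'$. Evaluate \eqref{scales} at $(s,\bx(s))$ and sum over all scales not exceeding $\tau$. Since $\frac12-\epsilon\ge\frac38$, we obtain
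\begin{equation}\label{rate}
\|Z-\zeta_\tau(\cdot,\bx)\|_I+\|Z-Z_\tau\|_I\le K(x)(\tau^{3/8}+\Lambda\tau^\delta).
\end{equation}

\emph{Third step: proof of point 2.} We have
\begin{align*}
Z_\tau(s+\sigma)-Z_\tau(s)={}&\bE_{s+\sigma}\int\big(k_\tau(\rho-s-\sigma)-k_\tau(\rho-s)\big)Z(\rho)\dd\rho\\
&+\int k_\tau(\rho-s)(\bE_{s+\sigma}-\bE_s)Z(\rho)\dd\rho .
\end{align*}
The total variation of $k_\tau$ is at most $C/\tau$. By Young's inequality, the first term has norm at most $K(x)\sigma/\tau$ in $L^2(\Omega\times[t,T_1-\sigma])$.

Orthogonality of martingale increments gives
\[
\int|(\bE_{s+\sigma}-\bE_s)Z(\rho)|_2^2\dd s\le\sigma|Z(\rho)|_2^2 .
\]
By the Cauchy--Schwarz inequality in $\rho$, the second term therefore has norm at most $K(x)(\sigma/\tau)^{1/2}$.

Together with \eqref{rate}, this bounds the part of \eqref{timereg} where $s+\sigma\le T_1-\tau'$. The remaining interval has length at most $\tau'$, so it contributes at most $K(x)\sqrt{\tau'}\le K(x)\tau^{3/8}$.

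\emph{Fourth step: convergence at every point.} Let $2\tau_0'\le T_1-t$ and $M=\tau_0^{-1/2}+\Lambda\tau_0^\delta$. By \eqref{defect}, $d_\tau(s,y)\le K(y)\sqrt{\tau'}$ at every starting point $(s,y)$. Summing \eqref{scales} from $\tau_0$ down to $\tau$ gives the rough bound
\[
|\zeta_\tau(s,y)|\le K(y)(M+\tau^{-1/8}),\qquad \tau\le\tau_0,\quad s\le T_1-\tau_0' .
\]
Combining this with \eqref{rate}, we find
\[
\|h\|_{[t,t+\tau']}\le K(x)\big(\tau^{3/8}+\Lambda\tau^\delta+\sqrt{\tau'}\,(M+\tau^{-1/8})\big).
\]
Insert this in \eqref{defect} with $s=t$. Since $\epsilon\le\min(1/8,\delta)$, we get the improved estimate
\begin{equation}\label{improved}
\tau^{-1/2}d_\tau(t,x)\le K(x)(M\tau^{1/4}+\Lambda\tau^{\delta/2}).
\end{equation}

Now \eqref{scales} is summable. Thus $\zeta_\tau$ converges at every point of $[0,T_1)\times E$ to a function $\zeta$ that satisfies \eqref{gradbound}. By \eqref{rate}, $Z=\zeta(\cdot,\bx)$. With $\delta_1=\min(1/4,\delta/2)$, we also have
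\begin{equation}\label{local}
d_\tau=O(\tau^{1/2+\delta_1}),\qquad |\zeta-\zeta_\tau|=O(\tau^{\delta_1}),
\end{equation}
uniformly for $x$ bounded and $t$ bounded away from $T_1$.

\emph{Fifth step: $\zeta$ is the gradient.} Fix $(t,x)$. The identity $Z=\zeta(\cdot,\bx)$ and the bound on $\zeta$ imply
\begin{equation}\label{osc}
|Y(t+\tau)-w(t,x)|_2=O(\tau^{1/2}).
\end{equation}
For small $\xi\ne0$, choose $\tau$ comparable to $|\xi|^{2/(1+\delta_1)}$, and put $\sigma=|\xi|^2\le\tau$. Set
\[
k=k_{\tau,\sigma},\qquad \mathcal E=\exp\big(W(k\xi)-\tfrac12\|k\|_{L^2}^2|\xi|^2\big).
\]
We apply in turn \eqref{local} at the point $x+e^{\sigma B}G\xi$, Lemma \ref{moments} with $c=1$, the Cameron--Martin formula, and \eqref{local} at $x$. The result is
\[
w(t,x+e^{\sigma B}G\xi)=\bE[Y(t+\tau')\mathcal E]+O(\tau^{1/2+\delta_1})=\bE[Y(t+\tau)\mathcal E]+O(\tau^{1/2+\delta_1}).
\]

The variable $\mathcal E-1-W(k\xi)$ is centred and has $L^2$ norm $O(|\xi|^2/\tau)$. The variable $W((k-k_\tau)\xi)$ is centred and has $L^2$ norm $O(|\xi|\sigma\tau^{-3/2})$. Also $\bE Y(t+\tau)=w(t,x)+O(d_\tau)$. By \eqref{osc},
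\[
w(t,x+e^{\sigma B}G\xi)-w(t,x)=\la\zeta_\tau(t,x),\xi\ra+O\big(\tau^{1/2+\delta_1}+|\xi|^2\tau^{-1/2}+|\xi|\sigma/\tau\big).
\]
The error is $O(|\xi|\tau^{\delta_1/2})$, and $\zeta_\tau\to\zeta$. This completes the proof of point 1.

\emph{Sixth step: continuity.} If $[\,\cdot\,]\le C\|\cdot\|$, then $w$ is locally H\"older in $x$, uniformly in time. Moreover $|w(t,x)-\bE w(s,\bx(s))|\le K(x)\sqrt{s-t}$, so $w$ is jointly continuous. Continuous dependence in \eqref{forward}, together with continuity of translations of $k_\tau$ in $L^2$, shows that each $\zeta_\tau$ is continuous. By \eqref{local}, so is $\zeta$.
\end{proof}

\section{The backward stochastic differential equation}\label{s5}
Write $u(s)=J\bx(s;t,x)$ and consider
\begin{equation}\label{bsde}
Y(s)=\phi(u(T))+\int_s^T\psi(\rho,u(\rho),Z(\rho))\dd\rho-\int_s^T\la Z(\rho),\mathrm dW(\rho)\ra .
\end{equation}
The generator is Lipschitz in $z$. By the standard theory \cite[Proposition 4.3]{FT02}, there is a unique square integrable solution, and for every $q\ge2$
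\begin{equation}\label{apriori}
\bE\sup_s|Y(s)|^q+\bE\Big(\int_t^T|Z(s)|^2\dd s\Big)^{q/2}\le K(x).
\end{equation}

The number $v(t,x):=Y(t)$ is deterministic. It is Borel in $(t,x)$, being the limit of the Picard iterates. The increments of $W$ after time $s$ are independent of the past, so the flow property and uniqueness give $Y(s)=v(s,\bx(s))$. This Markov property needs no continuity in $u$; compare \cite[Theorem 4.1]{EPQ}. Thus $|v(t,x)|\le K(x)$, and $v$ satisfies point 2 of Hypothesis \ref{hw}. It remains to prove the H\"older estimate in \eqref{holder}.

We use the usual linearization. Suppose that $(Y_i,Z_i)$, $i=1,2$, solve BSDEs on $[t,T_1]$ with random generators $\Psi_i(s,z)$ that are $L$-Lipschitz in $z$. Write $\Psi_1(s,Z_1)-\Psi_1(s,Z_2)=\la\vartheta,Z_1-Z_2\ra$ with $|\vartheta|\le L$. Let $R$ be the stochastic exponential of $\int_t^\cdot\la\vartheta,\mathrm dW\ra$. Then
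\begin{equation}\label{linear}
Y_1(t)-Y_2(t)=\bE\big[R(T_1)(Y_1-Y_2)(T_1)\big]+\int_t^{T_1}\bE\big[R(s)(\Psi_1-\Psi_2)(s,Z_2(s))\big]\dd s .
\end{equation}
The moments of $\sup_sR(s)$ are bounded in terms of $L$ and $T$, and $|R(s+\sigma)-R(s)|_2\le C\sqrt\sigma$.

\begin{prop}\label{pholder}
If the data are $\beta$-H\"older with $\beta\le1/2$, then for every $\lambda\in(\kappa,1)$
\[
|v(t,x)-v(t,y)|\le K(x,y)(T-t)^{-\beta\lambda}\|x-y\|_{-\lambda}^\beta .
\]
\end{prop}

\begin{proof}
By \eqref{semi} and the singular Gronwall lemma,
\[
|J\bx(s;t,x)-J\bx(s;t,y)|\le C(s-t)^{-\lambda}\|x-y\|_{-\lambda}.
\]
Insert this in \eqref{linear}, using Definition \ref{holderdata}. The terminal term satisfies the stated bound. For the integral term, apply the Cauchy--Schwarz inequality in time and then \eqref{apriori}. This is possible because $2\beta\lambda<1$.
\end{proof}

We now turn to Borel data. Under Hypothesis \ref{hN}, set
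\begin{equation}\label{Ngauge}
[y]=\sup_{\sigma,s\in(0,T]}\sigma^{m_0}|Q_\sigma^{-1/2}Je^{sB}y| .
\end{equation}
This is a lower semicontinuous seminorm. It is a gauge because $Je^{sB}B^Ne^{\rho B}G=S^{(N)}(s+\rho)g$.

\begin{prop}\label{pborel}
Assume $f=0$ and Hypothesis \ref{hN}, and let $b=1/(8m_0+8)$. Then
\[
|v(t,x)-v(t,y)|\le K(x,y)(T-t)^{-m_0}[x-y]^b .
\]
\end{prop}

\begin{proof}
Fix $0<\sigma\le\min(1,T-t)$ and put $T_1=T-\sigma$. All constants below are independent of $\sigma$.

\emph{First step: a smoothed equation.} Let $\mathcal N$ be a centred Gaussian vector with covariance $Q_\sigma$. For $s\le T_1$, define
\[
\bar\psi(s,x,z)=\bE\,\psi(s+\sigma,Je^{\sigma B}x+\mathcal N,z),\qquad \bar\phi(x)=\bE\,\phi(Je^{\sigma B}x+\mathcal N).
\]
Since $f=0$,
\begin{equation}\label{cond}
\bar\psi(s,\bx(s),z)=\bE_s\psi(s+\sigma,u(s+\sigma),z),\qquad \bar\phi(\bx(T_1))=\bE_{T_1}\phi(u(T)).
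\end{equation}
Let $(\bar Y,\bar Z)$ solve the BSDE on $[t,T_1]$ with this generator and this terminal value. As before, $\bar Y(s)=\bar v(s,\bx(s))$ for a Borel function $\bar v$, and \eqref{apriori} holds.

For a Borel function $F$ of polynomial growth and a vector $\ell\in H$, the Cameron--Martin formula gives
\[
|\bE F(\mathcal N+\ell)-\bE F(\mathcal N)|\le2\big(|F(\mathcal N)|_2+|F(\mathcal N+\ell)|_2\big)\,|Q_\sigma^{-1/2}\ell| .
\]
Indeed, the inequality is trivial if $|Q_\sigma^{-1/2}\ell|>1$. Otherwise the density of the shifted law is within $2|Q_\sigma^{-1/2}\ell|$ of $1$ in $L^2$.

The forward processes started from $x$ and $y$ differ by $e^{(s-t)B}(x-y)$, and
\[
|Q_\sigma^{-1/2}Je^{(\sigma+s-t)B}(x-y)|\le\sigma^{-m_0}[x-y].
\]
Hence \eqref{linear} yields, for every initial time $t\le T_1$,
\begin{equation}\label{barlip}
|\bar v(t,x)-\bar v(t,y)|\le K(x,y)\,\sigma^{-m_0}[x-y].
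\end{equation}

\emph{Second step: time regularity of $\bar Z$.} By \eqref{barlip}, $\bar v$ satisfies Hypothesis \ref{hw} in case (b), with exponent $1$ and $\Lambda=\sigma^{-m_0}$. Choose $\epsilon=1/8$ and $\delta=2m_0+1$, and let $\tau$ be the smallest number $2^{-j}$ with $\tau\ge\sqrt\sigma$. Then $\Lambda\tau^\delta\le C\sqrt\sigma$. If $t\le T_1-\sigma$, estimate \eqref{timereg} gives
\begin{equation}\label{barZ}
\int_t^{T_1-\sigma}|\bar Z(s+\sigma)-\bar Z(s)|_2\dd s\le K(x)\sigma^{1/8}.
\end{equation}

\emph{Third step: comparison with $v$.} Apply \eqref{linear} to $(Y,Z)$ and $(\bar Y,\bar Z)$. The variables $R(s)$ and $\bar Z(s)$ are known at time $s$, so \eqref{cond} gives
\[
v(t,x)-\bar v(t,x)=\bE\big[R(T_1)(Y-\bar Y)(T_1)\big]+\int_t^{T_1}\big(I_1(s)-I_2(s)\big)\dd s,
\]
where
\[
I_1(s)=\bE[R(s)\psi(s,u(s),\bar Z(s))],\qquad I_2(s)=\bE[R(s)\psi(s+\sigma,u(s+\sigma),\bar Z(s))].
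\]

We have $(Y-\bar Y)(T_1)=\bE_{T_1}\int_{T_1}^T\psi(s,u(s),Z(s))\dd s$, so the terminal term is at most $K(x)\sqrt\sigma$ in absolute value. Next, $|I_i(s)|\le K(x)+C|\bar Z(s)|_2$. Hence the integral of $|I_i|$ over any interval of length at most $\sigma$ is also at most $K(x)\sqrt\sigma$.

It therefore suffices to compare $I_1(s+\sigma)$ with $I_2(s)$ for $t\le s\le T_1-\sigma$. In these two expressions $\psi$ is evaluated at the same time and the same state. Thus
\[
|I_1(s+\sigma)-I_2(s)|\le C\sqrt\sigma\,\big(K(x)+|\bar Z(s)|_2\big)+C|\bar Z(s+\sigma)-\bar Z(s)|_2 .
\]
By \eqref{barZ}, we conclude that $|v(t,x)-\bar v(t,x)|\le K(x)\sigma^{1/8}$. Together with \eqref{barlip}, this gives
\[
|v(t,x)-v(t,y)|\le K(x,y)\big(\sigma^{1/8}+\sigma^{-m_0}[x-y]\big).
\]

If $0<[x-y]<1$, take $\sigma=\min(1,T-t)\,[x-y]^{1/(m_0+1)}$. If $[x-y]=0$, let $\sigma\to0$. If $[x-y]\ge1$, use the growth bound on $v$.
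\end{proof}

\section{The Hamilton--Jacobi--Bellman equation}\label{s6}

\begin{defn}\label{mild}
A Borel function $w:[0,T]\times E\to\R$ is a \emph{mild solution} of \eqref{HJB} if the following conditions hold.
\begin{enumerate}
\item We have $|w(t,x)|\le K(x)$. There is an admissible pair for which \eqref{holder} holds for every $T_1<T$, with $\Lambda$ depending on $T_1$.
\item The gradient $\nabla^Gw$ exists at every point of $[0,T)\times E$, and $|\nabla^Gw(t,x)|\le K(x)(T-t)^{-p}$ for some $p<1$.
\item For all $(t,x)\in[0,T]\times E$,
\begin{equation}\label{mildeq}
w(t,x)=P_{t,T}[\phi\circ J](x)+\int_t^TP_{t,s}\big[\psi(s,J\,\cdot\,,\nabla^Gw(s,\cdot))\big](x)\dd s .
\end{equation}
\end{enumerate}
\end{defn}

The gradient is Borel, since its coordinates are limits of difference quotients. The integral in \eqref{mildeq} is therefore well defined.

\begin{thm}\label{main}
Assume Hypotheses \ref{h1} and \ref{h2}, and one of the following conditions.
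\begin{enumerate}
\item[\rm(I)] The data are $\beta$-H\"older with $\beta>1/(2\alpha+1)$. The numbers $\eta$ and $\theta$ are chosen, as is then possible, so that $\beta(3-2\kappa)>1$.
\item[\rm(II)] $f=0$ and the data are $\beta$-H\"older for some $\beta>0$.
\item[\rm(III)] $f=0$ and Hypothesis \ref{hN} holds.
\end{enumerate}
Then the function $v(t,x)=Y(t)$ given by \eqref{bsde} is the unique mild solution of \eqref{HJB}. Almost surely, $Z(s)=\nabla^Gv(s,\bx(s))$ for almost every $s$. For every $p>1/2$,
\begin{equation}\label{finalbound}
|\nabla^Gv(t,x)|\le K(x)(T-t)^{-p},\qquad t<T,\ x\in E.
\end{equation}
In cases {\rm(I)} and {\rm(II)}, $v$ is continuous on $[0,T]\times E$ and $\nabla^Gv$ is continuous on $[0,T)\times E$. In case {\rm(III)}, both are continuous on $[0,T)\times E$ if $\dim H<\infty$ and the Kalman condition holds.
\end{thm}

\begin{proof}
\emph{Existence.} Fix $t<T$ and take $T_1=(t+T)/2$. We apply Proposition \ref{key} to $v$.

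In case (I), replace $\beta$ by $\min(\beta,1/2)$. The inequality $\beta(3-2\kappa)>1$ persists because $\kappa<1/2$. Choose $\lambda\in(\kappa,1)$ with $\beta(1+2\lambda-2\kappa)>1$. Proposition \ref{pholder} gives Hypothesis \ref{hw} in case (a), with $\Lambda=C(T-t)^{-1/2}$. Taking $\tau_0$ comparable to $T-t$ in \eqref{gradbound} proves \eqref{finalbound}, even with $p=1/2$.

In cases (II) and (III), Propositions \ref{pholder} and \ref{pborel} respectively give Hypothesis \ref{hw} in case (b), with $\Lambda=C(T-t)^{-m_1}$ for some $m_1$. Choose $\delta\ge\max(1,2m_1)$, and choose $\epsilon$ so small that $1/(2-2\epsilon)\le p$. Taking $\tau_0$ comparable to $(T-t)^{1/(1-\epsilon)}$ in \eqref{gradbound} proves \eqref{finalbound}.

Proposition \ref{key} applies for every $T_1<T$, so $Z=\nabla^Gv(\cdot,\bx)$ on $[t,T)$. Taking expectations in \eqref{bsde} gives \eqref{mildeq}.

Continuity before time $T$ follows from point 3 of Proposition \ref{key}. Under the Kalman condition, the gauge \eqref{Ngauge} is dominated by $\|\cdot\|$ by Proposition \ref{verifyN}. In cases (I) and (II), continuity at $T$ follows from the continuity of $\phi$ and the bound $|v(t,x)-P_{t,T}[\phi\circ J](x)|\le K(x)\sqrt{T-t}$.

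\emph{Uniqueness.} Let $w$ be a mild solution and fix $(t,x)$. Put
\[
h(s)=\psi(s,u(s),\nabla^Gw(s,\bx(s))).
\]
By \eqref{mildeq} and the Markov property,
\[
w(s,\bx(s))+\int_t^sh(\rho)\dd\rho=\bE_s\Big[\phi(u(T))+\int_t^Th(\rho)\dd\rho\Big].
\]
The variable in brackets has $L^2$ norm at most $K(x)$. By martingale representation, the right side equals $w(t,x)+\int_t^s\la\tilde Z,\mathrm dW\ra$ for a process $\tilde Z$ with $\|\tilde Z\|_{[t,T]}\le K(x)$.

For each $T_1<T$ we have $|h(s)|\le K(\bx(s))$ on $[t,T_1]$. So $w$ satisfies Hypothesis \ref{hw} on $[0,T_1]$, and Proposition \ref{key} gives $\tilde Z=\nabla^Gw(\cdot,\bx)$. Hence $(w(\cdot,\bx),\tilde Z)$ solves \eqref{bsde}, and $w(t,x)=v(t,x)$.
\end{proof}

\begin{rem}
Under the assumptions of \cite{CM}, case (I) holds with $\beta=1/2$ for every choice of $\eta$ and $\theta$. Our uniqueness class also contains theirs, up to the sign convention for $\psi$. Indeed, a mild solution in the sense of \cite[Definition 8.1]{CM} is Lipschitz for the norm of $X_{\theta-1}$, with a polynomial weight and locally in $t<T$, by the mean value theorem. If we increase $\theta$ slightly, which does not change $E$, this is condition 1 of Definition \ref{mild} in case (a), with $b=1$. The strong continuity of its derivative and the compactness of $g$ give condition 2.
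\end{rem}

We next show that the exponent in (I) and the assumption on the noise in (III) cannot be dispensed with. In both examples $\psi=0$, so \eqref{mildeq} forces $w(t,\cdot)=P_{t,T}[\phi\circ J]$.

\begin{prop}\label{sharp}
Let $a(t)=t^{-\alpha}/\Gamma(1-\alpha)$ with $1/2<\alpha<1$, and let $H=\ell^2$, $\Xi=\R$ and $\psi=0$. Put $x_\varepsilon=\varepsilon e^{\varepsilon^2B}G1$. In each of the following settings, there are data satisfying Hypotheses \ref{h1} and \ref{h2} for which
\[
\limsup_{\varepsilon\downarrow0}\frac{|v(0,x_\varepsilon)-v(0,0)|}{\varepsilon}=\infty .
\]
In particular, \eqref{HJB} has no mild solution for these data.
\begin{enumerate}
\item $A=0$, the drift $f$ is time dependent and linear in $u$, and $\phi$ is bounded and H\"older continuous with exponent $\beta=1/(2\alpha+1)$.
\item $A$ is bounded and self-adjoint, $f=0$, and $\phi$ is the indicator of a Borel set.
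\end{enumerate}
\end{prop}

\begin{proof}
Let $(e_j)_{j\ge1}$ be the canonical basis of $\ell^2$.

\emph{Point 1.} For $j\ge2$, let $t_j=2^{-j}T$ and $I_j=(t_j,2t_j]$. Set
\[
g1=e_1,\qquad f(t,u)=u_1\sum_{j\ge2}\mathbf 1_{I_j}(t)e_j .
\]
The resolvent is the scalar function $S(s)=s^{\alpha-1}/\Gamma(\alpha)$. Starting from $x_\varepsilon$ at time $0$, we have
\[
u_1(s)=\varepsilon S(s+\varepsilon^2)+\int_0^sS(s-\rho)\dd W(\rho),\qquad u_j(T)=\int_{I_j}S(T-s)u_1(s)\dd s .
\]
Thus $u_j(T)=\sigma_j\mathcal N_j+\varepsilon c_j(\varepsilon)$, where $\mathcal N_j$ is standard Gaussian and $c_j(\varepsilon)>0$. The factor $S(T-s)$ is bounded above and below on the intervals $I_j$, uniformly in $j$. Hence
\[
\sigma_j\asymp t_j^{\alpha+1/2},\qquad \lim_{\varepsilon\downarrow0}c_j(\varepsilon)\asymp t_j^\alpha .
\]

Define $\phi(u)=\sum_{j\ge2}\sigma_j^\beta\tanh(u_j/\sigma_j)$. The $\sigma_j$ are comparable to a decreasing geometric sequence. So $\phi$ is bounded, and
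\[
|\phi(u)-\phi(u')|\le\sum_j\sigma_j^\beta\min(2,|u-u'|/\sigma_j)\le C|u-u'|^\beta .
\]
By symmetry $v(0,0)=0$. The function $c\mapsto\bE\tanh(\mathcal N_j+c)$ is nonnegative for $c\ge0$, vanishes at $0$, and has positive derivative there. Fatou's lemma gives
\[
\liminf_{\varepsilon\downarrow0}\frac{v(0,x_\varepsilon)}\varepsilon\ge c\sum_j\sigma_j^{\beta-1}t_j^\alpha\ge c'\sum_jt_j^{\beta(\alpha+1/2)-1/2}=\infty .
\]

\emph{Point 2.} Let $Ae_j=-e_j/j$ and $g1=\sum_j2^{-j}e_j$. Then $S(t)e_j=s_{1/j}(t)e_j$, where
\[
s_z(t)=\sum_{i\ge1}\frac{(-z)^{i-1}t^{i\alpha-1}}{\Gamma(i\alpha)} .
\]
Suppose that $S(T+\varepsilon^2)g1$ belongs to the range of $Q_T^{1/2}$. Then there is $q\in L^2(0,T)$ with
\[
s_z(T+\varepsilon^2)=\int_0^Ts_z(\rho)q(\rho)\dd\rho
\]
for every $z=1/j$. Both sides are entire in $z$, so their Taylor coefficients agree. This gives
\[
T^{i\alpha-1}\le(T+\varepsilon^2)^{i\alpha-1}=\int_0^T\rho^{i\alpha-1}q(\rho)\dd\rho\le\frac{\|q\|_{L^2}\,T^{i\alpha-1/2}}{\sqrt{2i\alpha-1}},\qquad i\ge2,
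\]
which is impossible for large $i$.

By the Feldman--H\'ajek theorem, the laws of $u(T)$ starting from $0$ and from $x_\varepsilon$ are therefore mutually singular. Choose a Borel set that has full measure for the first law and is null for all the laws with $\varepsilon=1/n$. If $\phi$ is its indicator, then $v(0,0)=1$ and $v(0,x_{1/n})=0$.
\end{proof}

\section{Synthesis of the optimal control}\label{s7}
We return to \eqref{volterra} and \eqref{cost}. Once $Z$ has been identified, the synthesis follows the Girsanov argument of \cite{FT02,CM}.

\begin{hyp}\label{hc}
The set $\mathcal U$ is a subset of a Hilbert space. The functions $l$ and $r$ are Borel, with $|r|\le L$ and $|l(t,u,\gamma)|\le C(1+|u|)^m$. The infimum in \eqref{ham} is attained at $\gamma^*(t,u,z)$ for some Borel map $\gamma^*$.
\end{hyp}

Under this hypothesis the Hamiltonian \eqref{ham} meets the requirements of Hypothesis \ref{h2}. The data are $\beta$-H\"older if $l$, $r$ and $\phi$ are $\beta$-H\"older in $u$ with a polynomial weight, uniformly in $t$ and $\gamma$.

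An \emph{admissible control system} $\mathbb U$ at $(t,x)$ consists of a stochastic basis with a cylindrical Wiener process $W$, a progressive $\mathcal U$-valued process $\gamma$, and a continuous adapted mild solution $\bx$ of \eqref{state} with $\bx(t)=x$. We write $u=J\bx$, and denote by $\bJ(t,x,\mathbb U)$ the cost \eqref{cost} computed from time $t$.

\begin{thm}
Assume Hypothesis \ref{hc} and the assumptions of Theorem \ref{main}, with $\psi$ given by \eqref{ham}. For every admissible control system, with $Z(s)=\nabla^Gv(s,\bx(s))$,
\begin{equation}\label{fund}
\bJ(t,x,\mathbb U)=v(t,x)+\bE\int_t^T\big[l(s,u,\gamma)+\la Z,r(s,u,\gamma)\ra-\psi(s,u,Z)\big]\dd s .
\end{equation}
Equation \eqref{state} with the feedback
\begin{equation}\label{feedback}
\gamma(s)=\gamma^*\big(s,J\bx(s),\nabla^Gv(s,\bx(s))\big)
\end{equation}
has a weak solution, which is unique in law and optimal. In particular, $v$ is the value function.
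\end{thm}

\begin{proof}
Since $r$ is bounded, the process $\tilde W=W+\int_t^\cdot r(s,u,\gamma)\dd s$ is a cylindrical Wiener process under an equivalent probability. Both densities have moments of all orders. Under the new probability, $\bx$ solves \eqref{forward} driven by $\tilde W$. Theorem \ref{main} gives
\[
v(t,x)=\phi(u(T))+\int_t^T\big[\psi(s,u,Z)-\la Z,r(s,u,\gamma)\ra\big]\dd s-\int_t^T\la Z,\mathrm dW\ra .
\]
By \eqref{apriori} and H\"older's inequality, $Z$ is square integrable under the original probability as well. Taking expectations proves \eqref{fund}. The integrand in \eqref{fund} is nonnegative, so $\bJ\ge v$.

Now start from a solution of \eqref{forward} and define $\gamma$ by \eqref{feedback}. The opposite change of measure turns it into a weak solution of the closed loop equation. For this system the integrand in \eqref{fund} vanishes, so the system is optimal.

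Finally, under the first change of measure, every closed loop solution becomes the pathwise unique solution of \eqref{forward}. Its density is then a fixed functional of the driving noise. This proves uniqueness in law.
\end{proof}

\end{document}
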